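# A Short Proof that Epistemic Logic Programs Can Be Solved in a Single Shot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bichler, Morak, and Woltran showed that a ground epistemic logic program of size $n$ with $e$ epistemic literals can be translated, in time $O(e\cdot n)$, into a non-ground answer set program of arity at most three. The output has an answer set exactly when the input has a candidate world view in the sense of Shen and Eiter. We give a short, self-contained proof of this result through a simpler translation. The three conditions on a candidate world view are read as one equivalence, and one saturation gadget decides both of its directions. The translation has a single long rule and runs in time $O(n)$.

## 1 Introduction

Epistemic logic programs (ELPs), which go back to Gelfond (1991), let a rule refer to all answer sets of a program at once. In the semantics of Shen and Eiter (2016), one guesses which epistemic literals $\mathbf{not}\,\ell$ hold and simplifies the program accordingly. The answer sets of the result form a *candidate world view* if there is at least one, if every $\ell$ in the guess fails in one of them, and if every remaining $\ell$ holds in all of them.

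Bichler, Morak, and Woltran (2020, Theorems 6 and 7) proved that one call to an answer set programming (ASP) solver can decide whether a ground ELP has a candidate world view. Their translation produces non-ground ASP of arity at most three and has a separate sub-program for each of the three conditions. The first two guess and verify witnesses, and the third uses saturation.

Saturation can do all three jobs. If it is not forced to succeed, it performs a search: its minimal models are the witnesses if there are any, and the saturated set otherwise. This behaviour is known from Eiter and Polleres (2006). We run one such search per epistemic literal, plus one for non-emptiness, and require the outcomes to match the guess.

**Contributions.**

- We reprove the single-shot theorem for all ground ELPs, with the same semantics and arity bound, using a different translation (Theorem 6). The proof needs two short lemmas and no external results. Both directions follow from one description of the minimal models of a negation-free program.
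- All searches share one long rule, which improves the running time and the size of the non-ground output from $O(e\cdot n)$ to $O(n)$ (Theorem 7).
- Two further features of the original are retained. Candidate world views can be enumerated by projection (Theorem 6). Given a tree decomposition of the input, the long rule can be written so that its treewidth exceeds the given width by at most a constant (Proposition 8).

Section 2 fixes the definitions. Section 3 contains the translation, the proofs, and a comparison with earlier work. Section 4 concludes.

## 2 Preliminaries

**Answer Set Programming.** A ground program is a set of rules
$$a_1\vee\dots\vee a_k\leftarrow\beta_1,\dots,\beta_m,$$
where the $a_i$ are atoms and each $\beta_j$ is an atom or $\top$, preceded by any number of negations $\neg$. A rule with an empty head, written $\bot$, is a *constraint*. A *literal* is an atom $a$ or its negation $\neg a$. Truth in a set of atoms is classical.

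A set $M$ is an *answer set* of $P$, written $M\in AS(P)$, if $M$ is a model of $P$ and no $N\subsetneq M$ satisfies all those rules whose body is true in $M$ (Faber et al. 2011).

For $N\subseteq M$, a body of literals is true in both $M$ and $N$ exactly when its positive atoms lie in $N$ and its negated atoms lie outside $M$. So this is the semantics of Gelfond and Lifschitz (1991) with double negations cancelled, as used by Bichler et al. (2020). A non-ground program stands for the set of its ground instances.

**Observation 1.** *If $P$ is negation-free and $K$ is a set of constraints, then the answer sets of $P\cup K$ are the minimal models of $P$ that satisfy $K$.*

Indeed, let $I$ be a model of $P\cup K$. No constraint has a true body in $I$, and a body in $P$ that is false in $I$ is false in every subset of $I$. Hence a subset of $I$ satisfies the rules whose body is true in $I$ exactly when it is a model of $P$.

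**Epistemic Logic Programs.** A ground ELP $\Pi=(\mathcal A,\mathcal R)$ consists of a finite set $\mathcal A$ of atoms and a finite set $\mathcal R$ of rules over $\mathcal A$. Body elements have the form $\ell$, $\mathbf{not}\,\ell$, or $\neg\,\mathbf{not}\,\ell$, where $\ell$ is a literal. Sizes count symbols, with unit cost per name.

Let $E$ be the set of literals $\ell$ such that $\mathbf{not}\,\ell$ occurs in $\Pi$. A *guess* is a set $\Phi\subseteq E$. The *epistemic reduct* $\Pi^\Phi$ replaces $\mathbf{not}\,\ell$ by $\top$ if $\ell\in\Phi$, and by $\neg\ell$ otherwise.

**Definition 2** (Shen and Eiter 2016). A guess $\Phi$ *yields the candidate world view* $AS(\Pi^\Phi)$ if

1. $AS(\Pi^\Phi)\neq\emptyset$;
2. every $\ell\in\Phi$ is false in some $M\in AS(\Pi^\Phi)$; and
3. every $\ell\in E\setminus\Phi$ is true in all $M\in AS(\Pi^\Phi)$.

**Tree Decompositions.** These are needed only in Section 3.2. A tree decomposition of a graph is a tree whose nodes carry sets of vertices, called *bags*. Every edge must lie within a bag, and the bags containing any given vertex must form a non-empty subtree. The *width* is the largest bag size minus one, and the *treewidth* is the least possible width.

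The *primal graph* of an ELP joins two atoms if they share a rule. The *rule graph* of a non-ground rule joins two variables if they share an atom.

## 3 Single-Shot Solving with One Gadget

### 3.1 The Reduction

Let $f$ be a new symbol, treated as a literal that is false in every set of atoms, and put $E^+=E\cup\{f\}$. The *witnesses* for $\ell\in E^+$ under a guess $\Phi$ are the elements of
$$W^\Phi_\ell=\{M\in AS(\Pi^\Phi)\mid \ell\text{ is false in }M\}.$$
Definition 2 then says precisely that
$$\ell\in\Phi\cup\{f\}\iff W_\ell^\Phi\neq\emptyset\qquad\text{for all }\ell\in E^+. \tag{$*$}$$
Our program $\Pi'$ guesses the left side, computes the right side, and compares them. It uses the elements of $\mathcal A\cup E^+$ as constants.

**The facts.** These are $\mathit{atom}(a)$ for $a\in\mathcal A$, $\mathit{lit}(\ell)$ for $\ell\in E^+$, the fact $g(f,1)$, and the truth table
$$\mathit{nand}(0,0,1),\quad \mathit{nand}(0,1,1),\quad \mathit{nand}(1,0,1),\quad \mathit{nand}(1,1,0).$$

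**The rules.** Rule (1) makes the guess. Rules (2)–(5) search for a witness for each $L$ and derive $\mathit{sat}(L)$ from a failed attempt. Constraints (6) and (7) make the comparison.

$$
\begin{array}{lrcll}
(1)& g(L,0)\vee g(L,1)&\leftarrow&\mathit{lit}(L)\\[4pt]
(2)& v(L,A,0)\vee v(L,A,1)&\leftarrow&\mathit{lit}(L),\ \mathit{atom}(A)\\
(3)& v(L,A,b)&\leftarrow&\mathit{sat}(L),\ \mathit{atom}(A)&\text{for } b\in\{0,1\}\\
(4)& \mathit{sat}(\ell)&\leftarrow&v(\ell,a_\ell,b_\ell)&\text{for }\ell\in E\\
(5)& \mathit{sat}(L)&\leftarrow&\mathit{lit}(L),\ B(L)\\[4pt]
(6)& \bot&\leftarrow&g(L,1),\ \mathit{sat}(L)\\
(7)& \bot&\leftarrow&g(L,0),\ \neg\mathit{sat}(L)
\end{array}
$$

In (4), $a_\ell$ is the atom of $\ell$, and $b_\ell$ is the truth value of $a_\ell$ that makes $\ell$ true. It remains to define $B(L)$, which will say that the set chosen by (2) is not an answer set of $\Pi^\Phi$.

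**The long body.** Take propositional variables $z_\ell$ for $\ell\in E$, and $x_a,y_a$ for $a\in\mathcal A$. The three families describe a guess $\Phi$ and two sets $M,N\subseteq\mathcal A$, respectively.

For $r\in\mathcal R$, obtain the formulas $\mathit{body}_r(x)$ and $\mathit{head}_r(x)$ from the body and head of $r$ as follows. First replace each $\mathbf{not}\,\ell$ by $(z_\ell\vee\neg\ell)$, and then replace each atom $a$ by $x_a$. These formulas evaluate the corresponding rule of $\Pi^\Phi$ in $M$. Define $\mathit{body}_r(y)$ and $\mathit{head}_r(y)$ likewise. Empty conjunctions are $1$ and empty disjunctions are $0$. Let

$$
\begin{aligned}
\varphi={}&\neg\bigwedge_{r\in\mathcal R}\big(\mathit{body}_r(x)\to\mathit{head}_r(x)\big)\ \vee{}\\
&\Big[\bigwedge_{a\in\mathcal A}(y_a\to x_a)\ \wedge\ \neg\bigwedge_{a\in\mathcal A}(x_a\to y_a)\ \wedge\ \bigwedge_{r\in\mathcal R}\big((\mathit{body}_r(x)\wedge\mathit{body}_r(y))\to\mathit{head}_r(y)\big)\Big].
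\end{aligned}
$$

The first line says that $M$ is not a model of $\Pi^\Phi$. The second says that $N\subsetneq M$ and that $N$ satisfies the rules whose body is true in $M$. Thus $M\notin AS(\Pi^\Phi)$ if and only if $\varphi$ holds for some $N$.

Rewrite $\varphi$ with the binary nand connective $\uparrow$, using
$$\neg\alpha=\alpha\uparrow1,\qquad \alpha\wedge\beta=\neg(\alpha\uparrow\beta),\qquad \alpha\vee\beta=(\neg\alpha)\uparrow(\neg\beta),\qquad \alpha\to\beta=\alpha\uparrow(\neg\beta).$$
Assign a term $t_u$ to each node $u$ of the resulting syntax tree. The root receives the constant $1$, a constant leaf receives that constant, and every leaf $y_a$ receives the variable $Y_a$. Each remaining node receives a variable of its own. The body $B(L)$ consists of

- $g(\ell,t_u)$ for each leaf $u$ labelled $z_\ell$;
- $v(L,a,t_u)$ for each leaf $u$ labelled $x_a$; and
- $\mathit{nand}(t_{u'},t_{u''},t_u)$ for each inner node $u$ with children $u',u''$.

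This completes the definition of $\Pi'$.

**Example 3.** Consider $p\leftarrow\mathbf{not}\,q$ and $q\leftarrow\mathbf{not}\,p$, the running example of Bichler et al. (2020). For $\Phi=\{q\}$, the only answer set of $\Pi^\Phi$ is $\{p\}$. The searches for $f$ and $q$ return it, the search for $p$ saturates, and both constraints hold. For $\Phi=\emptyset$, the search for $p$ returns the witness $\{q\}$, and (7) rejects the guess. For $\Phi=\{p,q\}$, the search for $p$ saturates, and (6) rejects the guess. □

For the proof, we name the sets that represent a guess, a chosen set $M\subseteq\mathcal A$, and a saturated search:
$$
\begin{aligned}
D_\Phi&=\{\text{the facts}\}\cup\{g(\ell,1)\mid\ell\in\Phi\}\cup\{g(\ell,0)\mid\ell\in E\setminus\Phi\},\\
C_\ell(M)&=\{v(\ell,a,1)\mid a\in M\}\cup\{v(\ell,a,0)\mid a\in\mathcal A\setminus M\},\\
S_\ell&=\{\mathit{sat}(\ell)\}\cup\{v(\ell,a,b)\mid a\in\mathcal A,\ b\in\{0,1\}\}.
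\end{aligned}
$$

**Lemma 4.** *Let $\Phi\subseteq E$, $\ell\in E^+$, and $M\subseteq\mathcal A$. Some ground instance of $B(\ell)$ is true in $D_\Phi\cup C_\ell(M)$ if and only if $M\notin AS(\Pi^\Phi)$.*

*Proof.* The $g$-atoms and $v$-atoms hold exactly when the $z$-leaves and $x$-leaves take the values given by $\Phi$ and $M$. Each $Y_a$ occurs in a $\mathit{nand}$-atom and so must be $0$ or $1$. Choosing these values amounts to choosing $N\subseteq\mathcal A$. By induction from the leaves, the $\mathit{nand}$-atoms then hold exactly when each $t_u$ equals the truth value of the subformula at $u$. The root carries $1$, so a true instance exists exactly when $\varphi$ holds for some $N$. □

Let $P$ be the negation-free program consisting of the facts and rules (1)–(5).

**Lemma 5.** *The minimal models of $P$ are exactly the sets $D_\Phi\cup\bigcup_{\ell\in E^+}I_\ell$, where $\Phi\subseteq E$ and, for each $\ell\in E^+$,*

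- *$I_\ell=C_\ell(M)$ for some $M\in W^\Phi_\ell$, if $W^\Phi_\ell\neq\emptyset$;*
- *$I_\ell=S_\ell$, if $W^\Phi_\ell=\emptyset$.*

*Proof.* By the facts and (1), every model of $P$ contains some $D_\Phi$. Its intersection with $U=D_\Phi\cup\bigcup_\ell S_\ell$ is again a model: the facts and (1) still hold, and an instance of (2)–(5) whose body lies in $U$ has all its head atoms in $U$. So every minimal model has the form $D_\Phi\cup\bigcup_\ell I_\ell$ with $I_\ell\subseteq S_\ell$.

Fix $\Phi$. Call $I_\ell\subseteq S_\ell$ *closed* if $D_\Phi\cup I_\ell$ satisfies those instances of (2)–(5) whose head atoms have first argument $\ell$. These instances mention no atom of $S_{\ell'}$ for $\ell'\neq\ell$. Also, no atom of $D_\Phi$ can be dropped without violating a fact or (1). Hence $D_\Phi\cup\bigcup_\ell I_\ell$ is a minimal model exactly when each $I_\ell$ is a minimal closed set. Three observations determine these sets.

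- The set $S_\ell$ is closed. By (3), it is the only closed set containing $\mathit{sat}(\ell)$.
- The set $C_\ell(M)$ is closed exactly when neither (4) nor (5) fires. By Lemma 4, this means that $\ell$ is false in $M$ and $M\in AS(\Pi^\Phi)$, that is, $M\in W^\Phi_\ell$.
- A closed set without $\mathit{sat}(\ell)$ contains some $C_\ell(M)$, by (2). Rules (4) and (5) do not fire in the closed set. Their bodies are positive, so they do not fire in $C_\ell(M)$ either, and $C_\ell(M)$ is closed.

The sets $C_\ell(M)$ are pairwise incomparable proper subsets of $S_\ell$, so the claim follows. □

**Theorem 6.** *A ground ELP $\Pi$ has a candidate world view if and only if $\Pi'$ has an answer set. More precisely, for $\Phi\subseteq E$ and $M\subseteq\mathcal A$, some answer set of $\Pi'$ contains $D_\Phi\cup C_f(M)$ if and only if $\Phi$ yields a candidate world view and $M$ belongs to it.*

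*Proof.* By Observation 1, the answer sets of $\Pi'$ are the sets in Lemma 5 that satisfy (6) and (7). In each set of Lemma 5, $\mathit{sat}(\ell)$ holds exactly when $W^\Phi_\ell=\emptyset$. Constraints (6) and (7) are therefore the two implications of $(*)$, and they hold exactly when $\Phi$ yields a candidate world view. In that case, $I_f$ ranges over the sets $C_f(M)$ with $M\in W^\Phi_f=AS(\Pi^\Phi)$. □

In particular, projecting the answer sets onto $g(\cdot,\cdot)$ and $v(f,\cdot,\cdot)$, and grouping them by $g$, enumerates the candidate world views.

**Theorem 7.** *For a ground ELP $\Pi$ of size $n$, the program $\Pi'$ can be computed in time $O(n)$, and its predicates have arity at most three.*

*Proof.* The formula $\varphi$ uses each rule body three times, each head twice, and a constant number of further symbols per atom and rule. Rewriting with $\uparrow$ duplicates no subformula, and $B(L)$ has at most one atom per node. Apart from (5), there are $O(n)$ facts and rules, each of constant size. All of this can be written in a constant number of passes over $\Pi$. The arities are as displayed. □

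### 3.2 Keeping the Long Rule Decomposable

In practice, long rules are split along a tree decomposition of their rule graph before grounding. In $\Pi'$, only (5) can have more than two variables. Bichler et al. (2020, Section 3.2) control the treewidth of their long rules by arranging the subset test along a decomposition of the input. Here their idea amounts to a choice of order and brackets in $\varphi$, which does not affect correctness.

**Proposition 8.** *Given a tree decomposition of width $w$ of the primal graph of $\Pi$, the four big conjunctions of $\varphi$ can be ordered and bracketed so that the rule graph of (5) has treewidth at most $w+c$, for an absolute constant $c$.*

*Proof.* The atoms underlying any one conjunct form a clique in the primal graph, so they lie in a common bag. By duplicating nodes, make the decomposition rooted and binary, and give each conjunct a leaf of its own whose bag contains its atoms. Bracket each big conjunction $\Gamma$ along this tree. Write $\Gamma_s$ for the subformula collecting its conjuncts at or below node $s$, if there are any.

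Replace every atom $a$ in a bag by $Y_a$, and make three additions.

1. For each $\Gamma$ and $s$, add to the bag of $s$ the variables assigned to the roots of $\Gamma_s$ and of $\Gamma_{s'}$, for the children $s'$ of $s$. If two children $s',s''$ contribute, then $\Gamma_s=(\Gamma_{s'}\uparrow\Gamma_{s''})\uparrow1$, and we also add the variable of the inner $\uparrow$. This adds at most $16$ variables per bag.
2. Below the leaf of each conjunct, attach a copy of that conjunct's syntax tree. The bag at a node $u$ of this copy holds the leaf's $Y$-variables and the at most three variables assigned to $u$ and its children.
3. Add to every bag the variable $L$, the variables at the roots of the four big conjunctions, and those of the constantly many nodes outside them.

The variables of each atom of (5) now share a bag, and the bags containing any one variable are connected. Each bag has at most $w+1$ variables $Y_a$ and a bounded number of others. □

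### 3.3 Discussion and Related Work

**The original proof.** Bichler et al. (2020) state their theorems for their own translation. We prove the same reducibility, with the same or better bounds, for a different one. Their construction has three check programs and $e+2$ copies of the minimality test. It evaluates rules through a seven-case encoding with arithmetic terms, and it first normalizes the input so that no atom occurs twice in a rule.

Here, $(*)$ and Lemma 5 replace the three verifications and the separate converse direction. The substitution of $z_\ell\vee\neg\ell$ for $\mathbf{not}\,\ell$ replaces the seven cases, and the variable $L$ replaces the copies. Neither normalization nor arithmetic is needed.

**Other routes.** Some polynomial reduction also follows from the $\Sigma^P_3$ upper bound of Shen and Eiter (2016) and the $\Sigma^P_3$-hardness of bounded-arity ASP (Eiter et al. 2007). That argument leaves the work to those theorems and does not by itself give the $O(e\cdot n)$ bound. Written out directly, it needs a quantified Boolean formula with separate existential and universal checks, and then still a long rule and a saturation argument. Our proof omits the quantified formula and uses the saturation argument for both kinds of check.

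Faber and Morak (2023) give a simple translation of ELPs into ASP with quantifiers. Their target language supplies the quantification over answer sets, which in the present theorem must be expressed in ordinary ASP.

**Origin of the ingredients.** Saturation is due to Eiter and Gottlob (1995). The alternative in Lemma 5, between the witnesses and one saturated set, appears for head-cycle-free programs in Eiter and Polleres (2006). Redl (2018) develops the related technique of queries over subprograms. Collecting consequences by running one copy of a program per queried atom is the idea behind the manifold programs of Faber and Woltran (2009), which rely on weak constraints.

The use of a rule body as an NP test goes back to Chandra and Merlin (1977) and Eiter et al. (2007). Bichler et al. (2016, 2020) apply it to the minimality of answer sets, and we follow them in this and in the guessing rules. Giving each subformula a variable is due to Tseitin (1968). Our contribution is to combine these tools so that one shared search covers all of Definition 2.

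## 4 Conclusions

A guess yields a candidate world view exactly when it correctly predicts which witness searches succeed. Saturation reports both success and failure, so one gadget and two constraints translate ground ELPs into non-ground ASP of arity three in linear time.

The size bound concerns the program before grounding, and we have not implemented the translation. It uses saturation in $e+1$ searches where the original uses it in one, so its effect on solver performance remains to be measured.
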